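# The Optimal Competitive Ratio of Every Combinatorial Metrical Task System under the Uniform Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metrical task systems (MTS) whose $n$ states form a set $C\subseteq\{0,1\}^d$, with linear processing costs and the uniform metric. Nakazono et al. gave an $O(\log n)$-competitive algorithm. They asked for lower bounds, and whether Follow the Perturbed Leader (FPL) can be used. We show that for every $C$ the optimal competitive ratio is $V+O((V+1)^{2/3})$, where $V$ is the value of a finite game of deleting elements. For every matroid we solve this game exactly, and we show that FPL attains the optimal ratio with leading constant 1. For every family of $k$-element sets the ratio is $\ln n\pm O(\sqrt{k\ln n})$, and FPL meets this bound. For the paths of every acyclic network and the perfect matchings of every bipartite graph the ratio is $\Theta(\log n)$. The last result rests on a balance theorem for random perfect matchings.

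## 1 Introduction

In a metrical task system, a player repeatedly sees a cost function on a set of states, selects a state, and pays its cost together with the distance travelled. The total payment is compared with that of the best schedule in hindsight. When there are $n$ states at mutual distance 1 and the cost functions are arbitrary, the best randomized competitive ratio lies between the harmonic number $H_n$ [3] and $H_n+O(\log\log n)$ [1].

Nakazono, Moridomi, Hatano and Takimoto [15] considered states that are combinatorial objects, such as routes, spanning trees or matchings. A state is a subset of $d$ elements, and its cost is the sum of the costs of its elements. Their Weighted Marking algorithm is $O(\log n)$-competitive. It is efficient when one can optimize over the states and sample them with exponential weights.

In this setting the adversary controls only $d$ numbers per round, so the classical lower bound no longer applies. Two of the open problems in [15] are to prove lower bounds for combinatorial classes, and to decide whether FPL [12], which needs no sampling, is applicable. Behind both lies a more general question: what is the optimal competitive ratio $\rho(C)$ of a given state set $C$?

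In this paper we answer this question up to a lower-order term. Consider the game in which elements are deleted one at a time, and the player must hold a state with no deleted element. Let $V(C)$ be the minimax expected number of changes of state. We prove that, for every $C$,
$$V(C)\le\rho(C)\le V(C)+15\,(V(C)+1)^{2/3}.$$

We then evaluate $V(C)$ for the standard classes. In the table, $n\ge2$, $k$ is the largest size of a state, and $\xi$ is a vector of independent exponential variables of mean 1.

| State set | Optimal ratio $\rho(C)$ | Algorithm |
|---|---|---|
| Bases of any matroid | $G+O(\sqrt{G+1})$, where $G=\mathbb E\max_c c\cdot\xi-k$ | FPL |
| Any family of $k$-element sets | $\ln n\pm O(\sqrt{k\ln n})$ | FPL |
| Paths of any acyclic network | $\Theta(\log n)$ | Weighted Marking |
| Perfect matchings of any bipartite graph | $\Theta(\log n)$ | Weighted Marking |

The second row is sharp when $k=o(\log n)$. For all $k$ we also prove that such families have $\rho(C)=\Omega(\log n/\log(2+k/\log n))$, and that the denominator is needed. For the simple paths of an arbitrary directed network we prove $\rho(C)\ge \ln n/(2\ln d)$.

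### 1.1 Related Work

Burley and Irani [5] proposed studying task systems with a restricted set of tasks. For the uniform metric they gave a deterministic algorithm within a factor $O(\log n)$ of the best ratio. Bubeck and Rabani [4] showed that the worst randomized ratio over uniform systems with $m$ tasks of values $0$ and $\infty$ is $\Theta(\min\{m,\log n\})$. Their lower bound uses a hypercube, and Gan et al. [8] use random deletions on the family of all half-size subsets. These constructions already give particular hard state sets. Our lower bounds hold for each member of a class, and our upper bounds hold for real-valued losses.

For regret, Fan et al. [6] showed that Hedge is optimal within a factor $O(\sqrt{\log d})$ on every subset of $\{0,1\}^d$. Their proof uses the Sauer–Shelah lemma in a model with signed losses. Our losses are nonnegative, and the corresponding statement is false for general $C$ (Section 5.1).

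Wu [17] showed, in transductive online learning, that polynomially many calls to a linear optimization oracle cannot guarantee $O(\log n)$ mistakes in general. One should therefore expect optimality of FPL only under assumptions on $C$. Gupta et al. [10] maintain matroid bases under a different moving cost, which is paid per acquired element.

We use several known ideas. Our dimension is modelled on Littlestone's [14]; see also its randomized version [7]. Combining online algorithms by exponential weights is due to Blum and Burch [2], and we use the lazy resampling of Geulen et al. [9]. Exponential perturbations and their stability come from Kalai and Vempala [12]. Our balance theorem for matchings is an analogue of the central element theorem of Linial and Saks [13] for order ideals. Its proof uses a permanent inequality of Gurvits [11], which is based on work of Schrijver [16].

## 2 Preliminaries

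Let $C\subseteq\{0,1\}^d$ be nonempty. We identify states with subsets of $\{1,\dots,d\}$, and write $n=|C|$ and $k=\max_{c\in C}|c|$. Let $\delta(c,c')$ be $1$ if $c\ne c'$ and $0$ otherwise.

An oblivious adversary fixes loss vectors $\sigma=(\ell_1,\dots,\ell_T)$ in $[0,1]^d$. The algorithm starts in a state $c_0$. In round $t$ it sees $\ell_t$, selects $c_t\in C$, and pays $c_t\cdot\ell_t+\delta(c_t,c_{t-1})$. For $r\ge 0$, an algorithm $A$ is *$r$-competitive* if
$$\mathbb E[\mathrm{cost}_A(\sigma)]\le r\cdot\mathrm{cost}_{\rm OPT}(\sigma)+b$$
for all $\sigma$, where $b$ does not depend on $\sigma$. Let $\rho(C)$ be the infimum of the achievable $r$. The ratio in [15] is defined without the customary term $b$, and our lower bounds apply to that definition as well.

For a set $D$ of elements, let
$$C-D=\{c\in C: c\cap D=\emptyset\}.$$
The *marginal* of an element is the fraction of states that contain it. We call $C$ *graded* if there is a vector $w$ with positive entries such that $w\cdot c$ is the same for all $c\in C$. Families of equal-size sets are graded. So are the $s$-$t$ paths of an acyclic network: weight each edge by the distance between its ends in a topological order.

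Call $\sigma$ *short* if $\min_{c\in C}c\cdot\sum_t\ell_t<1$. The usual division into phases gives the following lemma, which we prove in the appendix.

**Lemma 1.** *Fix $\varepsilon>0$. Suppose that an online algorithm, which chooses its initial state for free, has expected cost at most $B$ on every short sequence with $\|\ell_t\|_1\le\varepsilon$ for all $t$. Then it yields a $(B+3)$-competitive algorithm.*

## 3 The deletion game

The *deletion game* on $C$ is played as follows.

1. The adversary secretly fixes distinct elements $e_1,\dots,e_m$ such that some state avoids all of them. Write $D_t=\{e_1,\dots,e_t\}$.
2. The player chooses an initial state for free.
3. At step $t$ the element $e_t$ is revealed, and the player chooses a state in $C-D_t$. Each change of state, called a *move*, costs 1.

We say that the player is *hit* at step $t$ if $e_t$ belongs to its previous state. Every hit forces a move. This is a finite zero-sum game, and we denote its value in mixed strategies by $V(C)$.

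We also define a combinatorial parameter. Every nonempty family *has depth* $0$. A nonempty family $C$ *has depth* $j+1$ if there is a random set $B$ of elements such that

- every state of $C$ meets $B$ with probability at least $1/2$, and
- $C-B$ has depth $j$ for every possible value of $B$.

By induction, depth $j+1$ implies depth $j$. Depths are less than $n$, since some value of $B$ removes a state. Let $\dim(C)$ be the largest depth of $C$.

**Theorem 2.** *For every $C$,*
$$V(C)\le\rho(C)\le V(C)+15\,(V(C)+1)^{2/3}.$$
*Moreover, $\frac12\dim(C)\le V(C)\le2\dim(C)+1$.*

We prove the theorem through four lemmas. Write $V=V(C)$.

**Lemma 3.** $\rho(C)\ge V$.

*Proof.* Draw $e_1,\dots,e_m$ from an optimal mixed strategy of the adversary. Present the indicator vectors of $D_1,\dots,D_m$ as losses, and repeat this block $N$ times independently. The offline cost is at most $N$, since each block has a state of processing cost zero.

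Fix the random bits of an MTS algorithm and all earlier blocks. Let $c_0,c_1,\dots$ be its states in the current block. Define a player that holds $c_t$ when $c_t\in C-D_t$, and the first state of $C-D_t$ in a fixed order otherwise.

If $c_t=c_{t-1}\in C-D_t$, this player does not move at step $t$. In every other case the MTS algorithm pays at least 1. So the algorithm pays at least $V$ per block in expectation. Hence $NV\le rN+b$ for every $r$-competitive algorithm and every $N$. □

For the upper bound, we turn losses into random deletions. Put $\eta=(V+1)^{1/3}\ge1$, and consider a short sequence with $\|\ell_t\|_1\le1/\eta$.

A *seed* $\omega$ consists of a deterministic player, drawn from an optimal mixed strategy, and independent uniform variables $U_{t,i}\in[0,1]$. Element $i$ is *marked* in round $t$ if $U_{t,i}<1-e^{-\eta\ell_{t,i}}$. After each round, the elements marked for the first time are given to the player as deletions, in increasing order.

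The seed is *valid* in round $t$ if some state avoids all marks of rounds $1,\dots,t-1$. In that case let $c_t(\omega)$ be the player's state after those marks, with $c_0(\omega)=c_1(\omega)$, and let
$$f_t(\omega)=c_t(\omega)\cdot\ell_t+\delta(c_t(\omega),c_{t-1}(\omega)),\qquad w_t(\omega)=\exp\Big(-\frac1\eta\sum_{s\le t}f_s(\omega)\Big).$$
For an invalid seed set $f_t(\omega)=w_t(\omega)=0$. Put $w_0=1$ and $W_t=\mathbb E_\omega[w_t(\omega)]$. Densities below are relative to the original distribution of the seed.

> **Algorithm 1** Reduction to the deletion game
>
> **Initialize:** Draw a seed $\omega$ and start in $c_0(\omega)$.
>
> For each round $t=1,\dots,T$:
> 1. Receive $\ell_t$.
> 2. Keep $\omega$ with probability $w_t(\omega)/w_{t-1}(\omega)$. Otherwise draw a new $\omega$ with density $w_t/W_t$.
> 3. Output $c_t(\omega)$.

The next lemma shows in particular that $W_t>0$, so the algorithm is well defined.

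**Lemma 4.** $\ln(1/W_T)\le\eta^2+3\eta$.

*Proof.* Fix $c^*$ with $c^*\cdot\sum_t\ell_t<1$. Let $\mathcal E$ be the event that no element of $c^*$ is marked in rounds $1,\dots,T$. Then $\Pr[\mathcal E]\ge e^{-\eta}$.

Condition on $\mathcal E$. The seed is always valid, and the deletion sequence is legal and independent of the player. So the player makes at most $V$ moves in expectation.

The marks outside $c^*$ are unaffected by the conditioning. Let $a_t=\sum_{i\in c_t(\omega)\setminus c^*}\ell_{t,i}\le1/\eta$. Given the player and the earlier marks, the marks of round $t$ meet $c_t(\omega)$ with probability $1-e^{-\eta a_t}\ge\eta a_t/2$. Each such event forces a move, so $\mathbb E[\sum_ta_t\mid\mathcal E]\le2V/\eta$.

The processing cost on elements of $c^*$ is less than 1. Therefore
$$\mathbb E\Big[\sum_tf_t\Bigm|\mathcal E\Big]\le V+\frac{2V}{\eta}+1\le\eta^3+2\eta^2 .$$
By Jensen's inequality, $W_T\ge e^{-\eta}\exp(-\eta^2-2\eta)$. □

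**Lemma 5.** *The expected cost of Algorithm 1 is at most $(\eta+1+1/\eta)\ln(1/W_T)$.*

*Proof.* Suppose that the seed has density $w_{t-1}/W_{t-1}$ after round $t-1$. The seeds kept in round $t$ then have density $w_t/W_{t-1}$, and a redraw has probability $z_t=1-W_t/W_{t-1}$. So the density after round $t$ is $w_t/W_t$, and by induction this holds for all $t$.

A round with a redraw costs at most $1+1/\eta$. A round without one costs $f_t(\omega)$. From $f\le\eta(e^{f/\eta}-1)$ we get $w_tf_t\le\eta(w_{t-1}-w_t)$. Thus the kept seeds contribute $\mathbb E_\omega[w_tf_t]/W_{t-1}\le\eta z_t$.

Round $t$ therefore costs at most $(\eta+1+1/\eta)z_t$ in expectation. Sum over $t$, using $z_t\le\ln(W_{t-1}/W_t)$. □

**Lemma 6.** $\frac12\dim(C)\le V\le2\dim(C)+1$.

*Proof.* Let $j=\dim(C)$. The adversary can draw $j$ successive sets $B$ as in the definition of depth, and delete their elements. Each set forces a move with probability at least $1/2$. This gives the lower bound.

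For the upper bound, let $\mathcal B$ be the collection of sets $B$ such that $C-B$ has depth $j$. It contains $\emptyset$. Since $C$ does not have depth $j+1$, the minimax theorem gives a distribution $\mu$ on $C$ with $\mu(C-B)>1/2$ for all $B\in\mathcal B$.

The player starts with a sample from $\mu$. While $D_t\in\mathcal B$, it responds to a hit by sampling from $\mu$ conditioned on $C-D_t$. Its state always has this conditional distribution. So its expected number of moves in this stage is
$$\sum_t\Big(1-\frac{\mu(C-D_t)}{\mu(C-D_{t-1})}\Big)\le\sum_t\ln\frac{\mu(C-D_{t-1})}{\mu(C-D_t)}\le\ln2 .$$
When $D_t\notin\mathcal B$, the player spends one move to begin a new stage on $C-D_t$, whose dimension is smaller. There are at most $j+1$ stages, so $V\le j+(j+1)\ln2$. □

*Proof (of Theorem 2).* By Lemmas 1, 4 and 5,
$$\rho(C)\le(\eta+1+1/\eta)(\eta^2+3\eta)+3=V+4\eta^2+4\eta+7\le V+15\eta^2.$$
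Lemmas 3 and 6 give the other claims. □

## 4 The FPL algorithm

Algorithm 1 is not efficient in general. We now assume only an oracle that minimizes a real linear function over $C$. For a matroid this is the greedy algorithm.

Let $\xi_1,\dots,\xi_d$ be independent exponential variables of mean 1, let $\mathbf 1$ be the all-ones vector, and define
$$G(C)=\mathbb E\max_{c\in C}c\cdot(\xi-\mathbf 1)\ \ge 0 .$$

> **Algorithm 2** FPL with phases
>
> **Parameter:** $\eta>0$.
>
> **Initialize:** Set $L=0$ and draw $\xi$.
>
> For each round $t=1,\dots,T$:
> 1. Receive $\ell_t$ and add it to $L$.
> 2. If $\min_c c\cdot L<1$, output the *leader* $\arg\max_c c\cdot(\xi-\mathbf 1-\eta L)$.
> 3. Otherwise output $\arg\min_c c\cdot\ell_t$, set $L=0$, and draw a new $\xi$.

**Theorem 7.** *Let $G=G(C)$ and $\eta=\sqrt{G+1}$. Algorithm 2 makes two oracle calls per round and is $(G+2\sqrt{G+1}+4)$-competitive. Moreover, $G\le\ln n+\sqrt{2k\ln n}$.*

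*Proof.* Algorithm 2 is the phase construction of Lemma 1, with $\varepsilon=d$, applied to the leader. So we bound the cost of following the leader on a short sequence. Ties have probability zero.

Let $L_t=\sum_{s\le t}\ell_s$ and $\Phi(L)=\mathbb E\max_c c\cdot(\xi-\mathbf 1-\eta L)$. Then $\Phi(0)=G$ and $\Phi(L_T)\ge-\eta\min_c c\cdot L_T\ge-\eta$. Substituting the leader $c_t$ into the objective of round $t-1$ gives
$$\eta\,\mathbb E[c_t\cdot\ell_t]\le\Phi(L_{t-1})-\Phi(L_t).$$

To bound the moves, pass from $L_{t-1}$ to $L_t$ one coordinate at a time. Suppose that $\eta L_i$ increases by $a$. If all states or no states contain $i$, the leader does not change and $\Phi$ does not increase.

Otherwise, fix $\xi_j$ for $j\ne i$. This fixes the best state containing $i$ and the best state avoiding $i$. For some threshold $\theta$, the former leads before the increase if $\xi_i>\theta$, and after it if $\xi_i>\theta+a$. The expected decrease of the maximum is
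$$\int_\theta^{\theta+a}\Pr[\xi_i>u]\,du\ \ge\ \Pr[\theta<\xi_i\le\theta+a],$$
because the exponential density is everywhere at most its tail probability. The right side is the probability that the leader changes. Summing over coordinates gives $\Pr[c_t\ne c_{t-1}]\le\Phi(L_{t-1})-\Phi(L_t)$.

The expected cost is thus at most $(1+1/\eta)(G+\eta)\le G+2\sqrt{G+1}+1$, and Lemma 1 gives the ratio.

For the last claim, let $0<\lambda<1$. Then
$$\ln\mathbb Ee^{\lambda(\xi_i-1)}=-\lambda-\ln(1-\lambda)\le\frac{\lambda^2}{2(1-\lambda)}.$$
Since $e^{\lambda G}\le\sum_c\mathbb Ee^{\lambda c\cdot(\xi-\mathbf 1)}$, putting $s=\lambda/(1-\lambda)$ gives $G\le\ln n+(\ln n)/s+ks/2$. Take the infimum over $s>0$. □

For matroids, this upper bound has exactly the right leading term.

**Theorem 8.** *If $C$ is the set of bases of a matroid, then $V(C)=G(C)$. Consequently,*
$$G(C)\le\rho(C)\le G(C)+2\sqrt{G(C)+1}+4,$$
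*and Algorithm 2 achieves the upper bound.*

The proof gives each side a strategy that makes the other side's choices irrelevant. The *greedy player* draws $\xi$ once and always holds the surviving basis that maximizes $c\cdot\xi$. It moves only when hit.

**Lemma 9.** *On a fixed deletion sequence with final set $D_m$, the greedy player makes exactly $G(C)-G(C-D_m)$ moves in expectation.*

*Proof.* Consider the deletion of $e$ after the set $D$. It suffices to show that the probability of a hit is $G(C-D)-G(C-(D\cup\{e\}))$. Both quantities are zero if no surviving basis contains $e$.

Otherwise fix $\xi_j$ for $j\ne e$, and put
$$\theta=\max_{c\in C-D,\ e\notin c}c\cdot\xi\;-\max_{c\in C-D,\ e\in c}(c\cdot\xi-\xi_e).$$
The first maximum exists because the sequence is legal. By basis exchange, any basis in the second maximum can trade $e$ for an element of a basis in the first. All weights are nonnegative, so $\theta\ge0$.

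The player is hit when $\xi_e>\theta$, which has probability $e^{-\theta}$. The deletion lowers the maximum weight by $\max\{\xi_e-\theta,0\}$, whose expectation is also $e^{-\theta}$. Since all bases have the same size, averaging over the other weights proves the claim. □

*Proof (of Theorem 8).* Lemma 9 gives $V(C)\le G(C)$.

Call an undeleted element *free* if some surviving basis avoids it. Let the adversary repeatedly delete a uniformly random free element until none remains. At that point one basis survives, so $G(C-D_m)=0$. By Lemma 9, the greedy player is hit $G(C)$ times in expectation.

At each step, all surviving bases have the same size and contain all undeleted elements that are not free. Hence they contain equally many free elements, and the probability of a hit does not depend on the basis held. Every player is therefore hit $G(C)$ times in expectation, so $V(C)\ge G(C)$.

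The remaining claims follow from Theorems 2 and 7. □

By the greedy algorithm, $\max_c c\cdot\xi=\int_0^\infty\operatorname{rank}\{i:\xi_i>u\}\,du$. So for a matroid of rank $k$,
$$V(C)=\int_0^1\frac{\mathbb E[\operatorname{rank}(R_p)]}{p}\,dp-k,$$
where $R_p$ contains each element independently with probability $p$. For the family of all $k$-sets, the adversary in the proof gives $V=\sum_{m=k+1}^dk/m=k(H_d-H_k)$.

## 5 Lower bounds in terms of the number of states

We now ask when the $O(\log n)$ guarantee of Weighted Marking is optimal. By Theorem 2, lower bounds on $V(C)$ are lower bounds on $\rho(C)$.

### 5.1 Graded sets

**Theorem 10.** *Let $C$ be graded and $n\ge2$. For every $\lambda>0$,*
$$V(C)\ge\frac{\ln n}{1+\ln(1+1/\lambda)}-k\lambda. \tag{1}$$
*In particular,*
$$V(C)\ge\ln n-2\sqrt{k\ln n}\qquad\text{and}\qquad V(C)\ge\frac{\ln n}{2+4\ln(1+4k/\ln n)}. \tag{2}$$

Together with Theorem 7, this shows that on graded sets FPL is optimal within a factor $1+o(1)$ when $k=o(\log n)$, and within a constant factor when $k=O(\log n)$.

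Let $w$ be the grading vector. The adversary picks $c^*\in C$ uniformly at random and deletes all elements outside $c^*$. At each step it chooses among the remaining such elements with probability proportional to $w_i$.

After a set $D$ has been deleted, the normalizing sum is $S=\sum_{i\notin D}w_i-w\cdot c^*$, which does not depend on $c^*$. Hence, given the history, $c^*$ is uniform on $C-D$. Let $q_i$ be the current fraction of surviving states that avoid $i$. An element $i\notin D$ is deleted next with probability $w_iq_i/S$.

Let $Q_t$ be the value of $q_{e_t}$ just before step $t$. This step multiplies the number of surviving states by $Q_t$. In a graded set no state contains another, so only $c^*$ survives at the end. Thus
$$\sum_t\ln(1/Q_t)=\ln n. \tag{3}$$
Fix $\theta\in(0,1)$. We bound the terms with $Q_t\ge\theta$ and those with $Q_t<\theta$ separately.

**Lemma 11.** *If a deterministic player is hit $X$ times in expectation, then*
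$$\mathbb E\sum_{t:\,Q_t\ge\theta}\ln(1/Q_t)\le(1+\ln(1/\theta))X.$$

*Proof.* Fix the history before a step, and let $c$ be the player's state. Since $C$ is graded, $\sum_iw_i(1-q_i)=w\cdot c$. So the probability $p$ of a hit satisfies
$$pS=\sum_{i\in c}w_iq_i=\sum_{i\notin c}w_i(1-q_i).$$
The expected contribution of this step is
$$\frac1S\sum_{i\notin D:\ q_i\ge\theta}w_iq_i\ln(1/q_i).$$
For $i\in c$ use $\ln(1/q_i)\le\ln(1/\theta)$. For $i\notin c$ use $q_i\ln(1/q_i)\le1-q_i$. The contribution is then at most $p\ln(1/\theta)+p$. Sum over the steps. □

**Lemma 12.** $\displaystyle\mathbb E\sum_{t:\,Q_t<\theta}\ln(1/Q_t)\le(1+\ln(1/\theta))\frac{k\theta}{1-\theta}$.

*Proof.* For $0<u\le\theta$, let $N(u)$ be the expected number of steps with $Q_t\le u$. Let $\mathcal E_i$ be the event that $q_i\le u$ at some time. Recall that $q_i$ is the conditional probability that $i\notin c^*$. Conditioning on the history at the first such time gives
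$$\Pr[\mathcal E_i,\ i\notin c^*]\le\frac u{1-u}\Pr[\mathcal E_i,\ i\in c^*]\le\frac u{1-\theta}\Pr[i\in c^*].$$
If step $t$ deletes $i$ and $Q_t\le u$, then $\mathcal E_i$ holds and $i\notin c^*$. Each element is deleted at most once, so summing over $i$ gives $N(u)\le ku/(1-\theta)$.

For $Q<\theta$ we have $\ln(1/Q)=\ln(1/\theta)+\int_Q^\theta du/u$. The expectation in the lemma is therefore at most $N(\theta)\ln(1/\theta)+\int_0^\theta N(u)\,du/u$, which gives the claim. □

*Proof (of Theorem 10).* Take $\theta=\lambda/(1+\lambda)$. By (3) and the two lemmas, every deterministic player satisfies
$$\ln n\le(1+\ln(1+1/\lambda))(X+k\lambda).$$
This proves (1).

The right side of (1) is at least $(1-1/\lambda)\ln n-k\lambda$. Taking $\lambda=\sqrt{(\ln n)/k}$ gives the first bound in (2).

For the second, let $z=1+4k/\ln n$ and $\lambda=1/(z^2-1)$. The first term of (1) is $\ln n/(1+2\ln z)$. The second is $k\lambda=\ln n/(4(z+1))$, which is at most half of the first. □

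The logarithmic loss in (2) is necessary. For the family of all $(d-j)$-sets with $1\le j\le d/2$, at most $j$ elements can be deleted, so $V\le j$. Since $\ln n\ge j\ln(d/j)$, the second bound in (2) is $\Omega(j)$ and is tight up to a constant factor.

The grading assumption cannot be dropped, even if no state contains another. Take $m\ge3$ disjoint pairs of elements. Let the states be the $m$ pairs and the $2^m$ sets with one element from each pair. Consider the player that holds a uniformly random intact pair and resamples when hit. It makes at most $H_m$ moves in expectation, because only one state survives once all pairs are broken. Hence $\rho(C)=O(\log\log n)$ for this set.

### 5.2 Paths and matchings

For acyclic networks and bipartite graphs the logarithmic loss disappears, however few states there are.

**Theorem 13.** *Let $n\ge2$.*

1. *If $C$ is the set of $s$-$t$ paths of an acyclic network, then $V(C)\ge\ln n/(2\ln3)$.*
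2. *If $C$ is the set of perfect matchings of a simple bipartite graph, then $V(C)\ge\ln n/(2\ln18)$.*
3. *If $C$ is the set of simple $s$-$t$ paths of any directed network with $d$ edges, then $V(C)\ge\ln n/(2\ln d)$.*

An *$\varepsilon$-split* of $C$ is a pair of sets $A,B$ of elements such that every state meets $A\cup B$, while $|C-A|\ge\varepsilon n$ and $|C-B|\ge\varepsilon n$.

**Lemma 14.** *Let $0<\varepsilon<1$. If every family $C-D$ with at least two states has an $\varepsilon$-split, then $V(C)\ge\ln n/(2\ln(1/\varepsilon))$.*

*Proof.* Choose $A$ or $B$ by a fair coin in the definition of depth. By induction on $j\ge1$, a family $C-D$ with more than $\varepsilon^{-(j-1)}$ states has depth $j$. Thus $\dim(C)\ge\ln n/\ln(1/\varepsilon)$, and Lemma 6 applies. □

**Lemma 15.** *Let $0<\varepsilon\le1/3$. Suppose that every state contains exactly one element of a set $K$, and that all marginals in $K$ are at most $1-\varepsilon$. Then $C$ has an $\varepsilon$-split.*

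*Proof.* If an element of $K$ has marginal at least $\varepsilon$, let $A$ consist of that element. Otherwise add elements of $K$ to $A$ until their marginals first sum to at least $\varepsilon$. This sum is then below $2\varepsilon$. In both cases take $B=K\setminus A$. □

The main step is the following balance theorem.

**Theorem 16.** *Every simple bipartite graph with at least two perfect matchings has a vertex at which all edges have marginal less than $17/18$.*

We use the following inequality of Gurvits [11]. Let $P$ be a doubly stochastic matrix supported on the edges of a simple bipartite graph with $n$ perfect matchings. Then, with $0\ln0=0$,
$$\ln n\ge\sum_{u,v}\big(-P_{uv}\ln P_{uv}+(1-P_{uv})\ln(1-P_{uv})\big). \tag{4}$$

Suppose that Theorem 16 fails for some graph. Then the edges of marginal at least $17/18$ form a perfect matching. Write its edges as $vv'$, with $v$ on the left side.

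Form a directed graph on the left side, with an arc $u\to v$ for each edge $uv'$ with $u\ne v$. Perfect matchings correspond bijectively to collections $M$ of vertex-disjoint directed cycles, including the empty collection. Every subcollection is again such a collection, so each has at most $\log_2n$ cycles.

Let $M$ be uniformly random. Put $x_a=\Pr[a\in M]$ for an arc $a$, and let $y_v\le1/18$ be the probability that $M$ covers $v$. The values $x_a$ sum to $y_v$ both over the arcs leaving $v$ and over those entering $v$.

Discard the arcs with $x_a=0$. For $y_v>0$, the numbers $\pi_a=x_a/y_v$ form a distribution on the arcs leaving $v$. Let $h_v$ be its entropy in nats, and let
$$h=\sum_{v:\,y_v>0}y_vh_v=\sum_ax_a\ln(1/\pi_a).$$
We derive incompatible upper and lower bounds on $h$.

**Lemma 17.** $h\le\frac5{27}\ln n$.

*Proof.* Put $P_{uv}=9x_{u\to v}$ on the arcs, $P_{vv}=1-9y_v$, and $P_{uv}=0$ elsewhere. This matrix is doubly stochastic and supported on the graph.

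A row with $y_v=0$ contributes zero to (4). For any other row $v$, let $z=9y_v\le1/2$, and define
$$g(u)=(1-u)\ln(1-u)=-u+\sum_{j\ge2}\frac{u^j}{j(j-1)}.$$
The diagonal entry contributes $z\ln z-g(z)$. The other entries contribute $-z\ln z+zh_v+\sum_ag(z\pi_a)$, where $a$ ranges over the arcs leaving $v$. The total for the row is
$$zh_v-\sum_{j\ge2}\frac{z^j}{j(j-1)}\Big(1-\sum_a\pi_a^j\Big).$$
From $1-u\le\ln(1/u)$ we get
$$1-\sum_a\pi_a^j=\sum_a\pi_a(1-\pi_a^{j-1})\le(j-1)h_v.$$
Also $\sum_{j\ge2}z^j/j\le(2\ln2-1)z\le\frac25z$ for $z\le1/2$. So the row contributes at least $\frac35zh_v=\frac{27}5y_vh_v$. Summing over the rows, (4) gives $\ln n\ge\frac{27}5h$. □

**Lemma 18.** $\ln n\le3h+\big(\frac19+\log_2\frac54\big)\ln n$.

*Proof.* Write $\operatorname{cyc}(M)$ for the number of cycles of $M$, and give $M$ the weight
$$q(M)=4^{-\operatorname{cyc}(M)}\prod_{a\in M}\pi_a .$$
Let $R$ be a random graph in which each vertex with $y_v>0$ independently chooses one outgoing arc according to $\pi$. For fixed $M$ we have $\Pr[M\subseteq R]=\prod_{a\in M}\pi_a$. The cycles of $R$ are vertex-disjoint, and $M\subseteq R$ means that $M$ is a subcollection of them. Therefore
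$$\sum_Mq(M)=\mathbb E\,(5/4)^{\operatorname{cyc}(R)}\le(5/4)^{\log_2n}.$$
Jensen's inequality for uniform $M$ gives $\mathbb E\ln q(M)\le\ln\big(\frac1n\sum_Mq(M)\big)$. Rearranging,
$$\ln n\le h+(\ln4)\,\mathbb E[\operatorname{cyc}(M)]+\big(\log_2\tfrac54\big)\ln n. \tag{5}$$

Call an arc *heavy* if $\pi_a>1/2$. Each vertex has at most one outgoing heavy arc, so the cycles made of heavy arcs are vertex-disjoint. There are thus at most $\log_2n$ of them, and each belongs to $M$ with probability at most $1/18$.

Every other cycle contains an arc with $\ln(1/\pi_a)\ge\ln2$. The expected number of such arcs in $M$ is at most $h/\ln2$. Hence
$$\mathbb E[\operatorname{cyc}(M)]\le\frac{\log_2n}{18}+\frac h{\ln2}.$$
Substituting this into (5) proves the lemma. □

*Proof (of Theorem 16).* Lemmas 17 and 18 give $\ln n\le\big(\frac23+\log_2\frac54\big)\ln n$. Since $(5/4)^3<2$, the coefficient is less than 1. This contradicts $n\ge2$. □

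*Proof (of Theorem 13).* Each of the three classes is closed under edge deletion. By Lemma 14 it suffices to find splits, with $\varepsilon=1/3$, $1/18$ and $1/d$ respectively.

*Part 1.* Remove all vertices and edges that lie on no $s$-$t$ path, and order the remaining vertices topologically. For $v\ne t$, let $K_v$ be the set of edges going from a vertex no later than $v$ to a vertex later than $v$. Every path contains exactly one edge of $K_v$. By Lemma 15 we are done unless every $K_v$ contains an edge of marginal greater than $2/3$. Suppose so, and call these edges *popular*.

The popular edge of $K_s$ leaves $s$. If a popular edge enters $v\ne t$, it shares a path with the popular edge of $K_v$, which must therefore leave $v$. So there is an $s$-$t$ path of popular edges.

Since $n\ge2$, this path has a vertex of in-degree at least 2. Let $b$ be the first one, and let $e$ be the path's edge into $b$. The tail of $e$ is reached from $s$ in exactly one way. Hence any other edge into $b$ lies on at least as many $s$-$t$ paths as $e$. No path uses both edges, so $e$ has marginal at most $1/2$, a contradiction.

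*Part 2.* Apply Lemma 15 to the edges at the vertex given by Theorem 16.

*Part 3.* For a prefix $\gamma$ of a simple $s$-$t$ path, let $A_\gamma$ be the set of edges outside $\gamma$ that leave a non-final vertex of $\gamma$. Then $C-A_\gamma$ consists exactly of the paths with prefix $\gamma$.

Build a path $\Gamma$ from $s$ to $t$ by always extending the prefix so that it retains the most paths. Group the other paths by the edge at which they first leave $\Gamma$. There are at most $d-1$ groups. If the largest has $m$ paths, then $n\le1+(d-1)m\le dm$.

The paths of this group share a prefix $\gamma'$ ending in that edge. The prefix $\gamma$ of $\Gamma$ of the same length has at least $m$ paths, by the choice of $\Gamma$. No path has both prefixes, so $A_\gamma,A_{\gamma'}$ is a $1/d$-split. □

## 6 Conclusion and future work

We showed that the optimal competitive ratio of every combinatorial MTS under the uniform metric equals the value of its deletion game, up to a lower-order term. FPL attains this ratio asymptotically on all matroids and on all graded sets with $k=o(\log n)$. Weighted Marking is optimal up to a constant factor for the paths of every acyclic network and the perfect matchings of every bipartite graph.

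Several questions remain. We do not know whether the error term in Theorem 2 can be made constant. We also do not know whether $\rho(C)=\Theta(\log n)$ for simple paths in networks with cycles, or for perfect matchings in non-bipartite graphs. In both cases our bounds leave a factor of at most $O(\log d)$. Finally, we have not tried to optimize the constant $17/18$ in Theorem 16.

## A On Lemma 1

The argument is standard; see [3] and the appendix of [15].

We first remove the restriction on $\|\ell_t\|_1$. Divide each loss vector into $\lceil d/\varepsilon\rceil$ equal pieces and give them to the algorithm in turn. Serve the original round in whichever of the resulting states is cheapest for $\ell_t$. The processing cost does not increase. The moving cost does not increase either, because the states used form a subsequence of the simulated states.

Now divide an arbitrary sequence into phases. A phase ends at the first round in which its losses no longer form a short sequence. The boundaries depend only on $\sigma$ and can be recognized online. Run a fresh copy of the algorithm in each phase, except that the round ending the phase is served in a state minimizing $c\cdot\ell_t$.

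Consider a complete phase, and let $O$ be the cost of an optimal offline schedule during it. That schedule either moves during the phase or stays in one state throughout, so $O\ge1$. Also $O\ge\min_cc\cdot\ell_t$ for the last round $t$ of the phase.

The algorithm pays at most 1 to enter the phase, at most $B$ in expectation for the fresh copy, and at most $1+\min_cc\cdot\ell_t$ in the last round. Its expected cost is therefore at most $B+2+O\le(B+3)O$. An incomplete final phase costs at most $B+1$ in expectation, which is the additive constant. □
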